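\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hel}{\mathsf h}
\newcommand{\Dist}{\mathsf{Dist}}

\title{An Entropy Approach to Matrix AM--GM in Fixed Dimension:\\
Constant Loss for a Fixed Fraction of a Pass,\\ Polynomial Loss for a Full Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected-norm matrix arithmetic--geometric mean inequality can fail by a
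factor exponential in the number of matrices when the dimension is
unrestricted. We show that in each fixed dimension it is close to true. For any
$n$ real $d\times d$ matrices and any norm, the mean norm of a product of $m$
factors drawn without replacement is at most $(en/(n-m+1))^{K}$ times the mean
with replacement, where $K=O(d^{10}\log(2d))$. For fixed $d$, the loss is thus
bounded when $m/n$ stays away from one, and polynomial in $n$ for a full pass.
It is at most $1+o(1)$ when $m=o(n)$. For general matrices and $d\ge2$, the
power law is optimal up to the value of $K$. For symmetric contractions in
operator norm, we also obtain a bound free of $n$ and $m$, with a loss that is
polylogarithmic in the with-replacement mean. Whether a full pass over positive
semidefinite matrices loses only a constant remains open. The proof shows that
the two halves of a product interact through a random variable of bounded
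entropy, which is too little to detect repeated indices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix $d\times d$ matrices $A_1,\ldots,A_n$ and a length $1\le m\le n$. We write
$W_{n,m}$ for the mean of $\norm{A_{i_1}\cdots A_{i_m}}$ over all index
sequences, and $D_{n,m}$ for its mean over sequences of distinct indices. The
expected-norm matrix arithmetic--geometric mean (AM--GM) inequality is the
statement $D_{n,m}\le W_{n,m}$ for positive semidefinite matrices. It would say
that a linear iteration never suffers from visiting its data in shuffled order
instead of sampling them independently.

The statement is false~\cite{desa}, and Liu~\cite{liu} measured how badly it
fails. The ratio $R_{n,m}=W_{n,m}/D_{n,m}$ is always at least the probability
$p_{n,m}$ that $m$ independent draws are distinct. Liu's projections nearlyattain this bound at $m=n$, where it is $e^{-n+o(n)}$. They act in dimension
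$n\,n!$, and the dependence on a fixed dimension and on the product length is
left open in~\cite{liu}. This is the regime of a regression problem with many
more observations than parameters.

We show that the dimension is entirely responsible for the exponential
failure. For all real $d\times d$ matrices, positive semidefinite or not, and
for every norm,
\[
 D_{n,m}\le\left(\frac{en}{n-m+1}\right)^{K}W_{n,m},
 \qquad K=O(d^{10}\log(2d))
\]
(Theorem~\ref{thm:main}). The conjectured inequality therefore holds up to a
factor depending only on $d$ throughout the first $99\%$ of a pass, and up to
$(en)^K$ at its end. A finer form of the bound gives
$D_{n,m}\le(1+o(1))W_{n,m}$ for fixed $d$ and $m=o(n)$. The dimension-free
bound gives this only for $m=o(\sqrt n)$.

A $2\times2$ example, which is not positive semidefinite, shows that a power of
$n/(n-m+1)$ is unavoidable for general matrices
(Proposition~\ref{prop:sharp}). For symmetric contractions in operator norm,
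such as the iteration matrices of the Kaczmarz method, we deduce
\[
 D_{n,m}\le ed\,\bigl(e\log(e/W_{n,m})\bigr)^{K}\,W_{n,m}
\]
for every $m\le n$, including a full pass (Corollary~\ref{cor:contraction}).

The mechanism is a limit on memory. Give each index sequence a probability
proportional to the norm of its product. Then $D_{n,m}/W_{n,m}$ is the factor
by which this weighting raises the chance of having no repeated index. To
discourage repetitions, a partial product must carry a record of the indices
already used. Its real entries can store all of them, but the remaining factors
cannot read that record accurately. We prove that the indices on the two sides
of any cut are \emph{exactly} independent given a variable of entropy
$O(d^2\log(2d))$. This entropy is shared among $n$ indices. As a result, an
index can occur exactly once only slightly more often than a Poisson count
would.

Sections~\ref{sec:related} and~\ref{sec:prelim} contain background and
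notation. Section~\ref{sec:separator} constructs the separating variable, and
Section~\ref{sec:singletons} uses it to count indices that occur once.
Section~\ref{sec:main} proves the main bound and its sharpness, and
Section~\ref{sec:consequences} treats repeated passes and contractions.

\section{Related work}
\label{sec:related}

Recht and R\'e~\cite{recht} proposed matrix AM--GM inequalities as an
explanation for the success of shuffling. Their version takes the norm after
averaging. Albar, Junge, and Zhao~\cite{albar} proved it up to a factor $m^m$,
and Lai and Lim~\cite{lai} disproved it with factor one. The expected-norm
version goes back to Duchi~\cite{duchi}. It holds for $m\le3$ in every
unitarily invariant norm, by Israel, Krahmer, and Ward~\cite{israel}, and fails
at $m=n=6$, by De Sa~\cite{desa}. The closest work is Liu's~\cite{liu}, which
supplies our question and the view of $D_{n,m}$ as a conditional mean. We know
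of no earlier published bound on $D_{n,m}/W_{n,m}$ in fixed dimension that is
subexponential when $m$ is proportional to $n$.

Other comparisons of the two sampling schemes also improve under a complexity
restriction. Diaconis and Freedman~\cite{diaconis} restrict the number of types
of item, and Han and Niles-Weed~\cite{han} observe the items through a noisy
channel. Jaeger and Tessaro~\cite{jaeger} and Dinur~\cite{dinur} bound the
additive advantage of a streaming algorithm with finite memory. Here the state
is continuous, and the estimate must be multiplicative because both means can
be exponentially small.

Several ingredients have known sources. Our separating variable bounds the
exact common information of Kumar, Li, and El Gamal~\cite{kumar}, and its
construction resembles the dyadic decomposition of Li and El Gamal~\cite{li}.
The combination of Hellinger distance with the chain rule comes from the
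analysis of set disjointness by Bar-Yossef et al.~\cite{baryossef}. Revealing
part of a sample in order to decorrelate the rest is the pinning method of
Montanari~\cite{montanari} and Raghavendra and Tan~\cite{raghavendra}. We sort
the matrices by peeling, as in the sensitivity bounds of Varadarajan and
Xiao~\cite{varadarajan}, and rescale them as in Gurvits's capacity
method~\cite{gurvits}.

\section{Problem formulation and preliminaries}
\label{sec:prelim}

\subsection{The two means and the norm-weighted law}

Fix a dimension $d$ and a norm $\norm\cdot$ on $\R^{d\times d}$, and put
$r=d^2$. Logarithms are natural unless a base is shown, and $C$ denotes an
absolute constant that may change between occurrences. Elements of
$[n]=\{1,\ldots,n\}$ are \emph{labels}. A \emph{word} $w\in[n]^m$ has a label
$w_t$ at each \emph{position} $t\in[m]$. Let $\Dist$ be the set of words with
distinct labels, and let $p_{n,m}=|\Dist|/n^m$. Then
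\[
 W_{n,m}=\frac1{n^m}\sum_{w\in[n]^m}\norm{A_{w_1}\cdots A_{w_m}},\qquad
 D_{n,m}=\frac1{|\Dist|}\sum_{w\in\Dist}\norm{A_{w_1}\cdots A_{w_m}}.
\]
The first formula also makes sense for $m>n$. Our induction freezes one factor
at a time, so we allow fixed matrices between the random ones.

\begin{definition}
A \emph{product law} is a probability distribution on $[n]^m$ of the form
\begin{equation}
 Q(w)=\norm{M_0A_{w_1}M_1A_{w_2}\cdots A_{w_m}M_m},
 \label{eq:law}
\end{equation}
with arbitrary $A_a,M_t\in\R^{d\times d}$. A \emph{reweighting} of $Q$ is a
distribution proportional to $Q(w)\prod_t\varphi_t(w_t)$, where each
$\varphi_t\ge0$. We write $N_a$ for the number of occurrences of $a$ in $w$,
and $\lambda_a=\E_QN_a$. The label $a$ is a \emph{singleton} if $N_a=1$.
\end{definition}

A normalizing constant can be absorbed into $M_0$. If $W_{n,m}>0$ and $Q(w)$ is
proportional to $\norm{A_{w_1}\cdots A_{w_m}}$, then
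\begin{equation}
 \frac{D_{n,m}}{W_{n,m}}=\frac{Q(\Dist)}{p_{n,m}}.
 \label{eq:ratio}
\end{equation}
If $W_{n,m}=0$, then $D_{n,m}=0$ as well.

\subsection{Entropy, Hellinger distance, and bases of maximal volume}

We write $H$ for Shannon entropy and $I$ for mutual information. For
distributions on a countable set, let
$\hel^2(\pi,\pi')=\sum_u(\sqrt{\pi(u)}-\sqrt{\pi'(u)})^2$. The function $\hel$
is a metric, and $\hel^2$ is at most the Kullback--Leibler divergence. Hence
\begin{equation}
 I(Y;U)\ge\sum_y\Prob(Y=y)\,
 \hel^2\bigl(\mathrm{law}(U\mid Y=y),\mathrm{law}(U)\bigr).
 \label{eq:hellinger}
\end{equation}
By the chain rule, the expected total information about $U$ obtained from a
sequence of adaptively chosen observations is at most $H(U)$.

Suppose a compact set spans a finite-dimensional real vector space. A
\emph{basis of maximal volume} is a basis chosen from the set to maximize the
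absolute value of the determinant. By Cramer's rule, every element of the set
has coordinates in $[-1,1]$ in such a basis.

\section{From matrix products to variables of bounded entropy}
\label{sec:separator}

\subsection{Separating the two halves of a product}

\begin{definition}
Let $w$ be a random word. A \emph{separator at} $v\in[m]$ is a countably valued
random variable $U$, defined jointly with $w$, such that $(w_1,\ldots,w_v)$ and
$(w_{v+1},\ldots,w_m)$ are independent given $U$.
\end{definition}

A separator remains one if the joint law of $(w,U)$ is multiplied by
$\prod_t\varphi_t(w_t)$ and normalized. The whole left half of the word is a
separator, but its entropy grows with $m$. We use instead the direction of the
left product, rounded to a random precision.

\begin{theorem}[Separators of bounded entropy]
\label{thm:separator}
Every reweighting of a product law has, at every position, a separator with
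entropy at most $H_d:=Cr\log(2r)$.
\end{theorem}

\begin{proof}
At $v=m$, take $U$ constant. Otherwise let $x$ and $y$ range over left and
right halves. After absorbing scalar factors, the law is
$\Prob(x,y)=\norm{X_xY_y}$ for suitable matrices $X_x,Y_y$. Define a seminorm
on $\R^{d\times d}$ by
\[
 |X|=\sum_y\norm{XY_y},\qquad\text{so that}\qquad\sum_x|X_x|=1.
\]
Let $\Sigma$ be the unit sphere of the quotient by its kernel. The quotient has
dimension at most $r$, and each function $X\mapsto\norm{XY_y}$ is a seminorm on
it. The Lipschitz constant of this function is
$c_y=\max_{X\in\Sigma}\norm{XY_y}$. A basis $(E_i)$ of maximal volume for
$\Sigma$ gives $c_y\le\sum_i\norm{E_iY_y}$, whence
\begin{equation}
 \sum_yc_y\le r.
 \label{eq:lipschitz}
\end{equation}

A ball in the quotient can be covered by $9^r$ balls of one quarter of its
radius. Thus $\Sigma$ has nested partitions
$\mathcal D_0=\{\Sigma\},\mathcal D_1,\ldots$ such that $\mathcal D_j$ has at
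most $9^{rj}$ cells, each of diameter at most $2^{1-j}$. For
$F\in\mathcal D_j$, let $\mu_y(F)=\inf_{X\in F}\norm{XY_y}$. Let $F^-$ be the
cell of $\mathcal D_{j-1}$ containing $F$, with the convention $\mu_y(F^-)=0$
when $j=0$. For $|X_x|>0$, set
\[
 \Prob\bigl(x,y,U=(j,F)\bigr)
 =|X_x|\,\ind\{X_x/|X_x|\in F\}\cdot\bigl(\mu_y(F)-\mu_y(F^-)\bigr).
\]
These numbers are nonnegative, and their sum over $(j,F)$ telescopes to
$\norm{X_xY_y}$. For fixed $(j,F)$ they are a function of $x$ times a function
of $y$. So $U$ is a separator.

Let $J$ be the first coordinate of $U$. By~\eqref{eq:lipschitz},
\[
 \Prob(J>j)\le\sum_{x,y}|X_x|\,c_y\,2^{1-j}\le r\,2^{1-j},
\]
and therefore $\E J\le C\log(2r)$. Comparison with the distribution
$2^{-j-1}$ gives $H(J)\le(1+\E J)\log2$. Finally,
$H(U\mid J)\le r(\log9)\,\E J$.
\end{proof}

\subsection{Pairs of equal labels}

Two positions can avoid holding the same label only if they communicate
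through the separators between them. The next lemma quantifies this. Using the
separator halfway between the positions handles all distances at once.

Fix a random word, a label $a$, and a set $T$ of positions with
$p_t=\Prob(w_t=a)>0$ for $t\in T$. For $v\in T$, let $U_v$ be a separator at
$v$, and define
\begin{equation}
 \eta_{s,v}=\hel^2\bigl(\mathrm{law}(U_v\mid w_s=a),\mathrm{law}(U_v)\bigr),
 \qquad \iota_v=\sum_{s\in T}p_s\eta_{s,v}.
 \label{eq:iota}
\end{equation}

\begin{lemma}[Lower bound for pairs]
\label{lem:pairs}
The number $N'$ of occurrences of $a$ in $T$ satisfies
\[
 \E N'(N'-1)\ge(\E N')^2-2\sum_{t\in T}p_t^2-8\sum_{v\in T}p_v\iota_v.
\]
\end{lemma}

\begin{proof}
For $s<t$, put $\kappa_{s,t}=\Prob(w_s=w_t=a)/(p_sp_t)$, and put
$\kappa_{t,t}=0$. Suppose $s\le v<t$. Let $\pi$ be the law of $U_v$, and let
$\pi_s,\pi_t$ be its laws given $w_s=a$ and given $w_t=a$. Conditional
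independence and the Cauchy--Schwarz inequality give
\begin{equation}
 \kappa_{s,t}=\sum_u\frac{\pi_s(u)\pi_t(u)}{\pi(u)}
 \ge\Bigl(\sum_u\sqrt{\pi_s(u)\pi_t(u)}\Bigr)^2
 \ge1-\hel^2(\pi_s,\pi_t)\ge1-2\eta_{s,v}-2\eta_{t,v}.
 \label{eq:kappa}
\end{equation}

Lay intervals $\Omega_t$ of length $p_t$ end to end, in the order of the
positions. For points $x<y$, let $s,v,t$ index the intervals containing $x$,
$(x+y)/2$, and $y$. Then
\[
 (\E N')^2-\E N'(N'-1)=2\iint_{x<y}(1-\kappa_{s,t})\,dx\,dy.
\]
For each $t$, the region with $v=t$ has area at most $p_t^2$, and the integrand
is at most one. Elsewhere $s\le v<t$, so~\eqref{eq:kappa} applies. Once $v$ and
one of $x,y$ are fixed, the other point lies in an interval of length $2p_v$.
The contribution of each $v$ to the double integral is thus at most
\[
 2p_v\Bigl(2\sum_{s\le v}p_s\eta_{s,v}+2\sum_{t>v}p_t\eta_{t,v}\Bigr)
 =4p_v\iota_v.\qedhere
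\]
\end{proof}

\section{Counting the labels that occur once}
\label{sec:singletons}

By~\eqref{eq:hellinger}, $\iota_v$ is at most the rate at which we learn about
$U_v$ when occurrences of $a$ are slowly disclosed. These rates add up to at
most $H_d$ over all labels. To use Lemma~\ref{lem:pairs}, we must also keep the
factors $p_v$ small during the disclosure. Linearity makes this possible.

\subsection{Sorting the labels into blocks}

The probability that a given position holds $a$ is a seminorm of $A_a$. We sort
the labels into a few blocks on which no seminorm is much larger than its
average, apart from a small additive error. Set $B=12r^2$.

\begin{lemma}[Nearly flat blocks]
\label{lem:blocks}
Let $G$ be a nonempty set of labels with $A_a\ne0$ for $a\in G$. There are a
set $L\subseteq G$ with $|L|\le r$, a splitting $G=G_0\sqcup G_1$, and nested
partitions $\mathcal P_0=\{G\},\mathcal P_1,\ldots$ of $G$ with
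$|\mathcal P_q|\le r(q+1)^2$, such that the following holds. If
$S\in\mathcal P_q$ and $|S|>B$, then for every seminorm $g$ on
$\R^{d\times d}$ and each $i\in\{0,1\}$,
\begin{equation}
 \max_{a\in S}g(A_a)\le\frac B{2|S|}\sum_{c\in S\cap G_i}g(A_c)
 +2^{1-q}\sum_{c\in L}g(A_c).
 \label{eq:flat}
\end{equation}
\end{lemma}

\begin{proof}
Peel $G$ into layers. Starting from $R_1=G$, let $L_j\subseteq R_j$ index a
basis of maximal volume for $\{A_a:a\in R_j\}$ in its span, and put
$R_{j+1}=R_j\setminus L_j$. Stop when no labels remain. Each layer has at most
$r$ labels, and
\begin{equation}
 \max_{a\in R_j}g(A_a)\le\sum_{c\in L_j}g(A_c).
 \label{eq:peel}
\end{equation}
Let $L=L_1$, and let $G_0$ and $G_1$ be the unions of the even and of the odd
layers.

Normalize the determinant on the span of $\{A_a:a\in G\}$ so that the basis
indexed by $L$ has determinant one. Let $V_q(j)$ be the largest absolute
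determinant of vectors chosen from
\[
 \{A_a:a\in R_j\}\cup\{2^{-q}A_c:c\in L\}.
\]
This is nonincreasing in $j$ and lies in $[2^{-qr},1]$. Hence the integer
$\lfloor-\log_2V_q(j)\rfloor$ changes at most $qr$ times as $j$ increases.
Put two layers in the same block of $\mathcal P_q$ when these integers agree
at every level $0,\ldots,q$. The partitions are nested, their blocks consist of
consecutive layers, and $|\mathcal P_q|\le1+rq(q+1)/2\le r(q+1)^2$.

Let $S\in\mathcal P_q$ consist of the layers $j_0,\ldots,j_1$, so that
$V_q(j_0)\le2V_q(j_1)$. By Cramer's rule, each $A_a$ with $a\in S$ has
coordinates in $[-2,2]$ in a basis attaining $V_q(j_1)$. Therefore
\[
 g(A_a)\le2r\max_{c\in R_{j_1}}g(A_c)+2^{1-q}\sum_{c\in L}g(A_c).
\]
If $|S|>B$, then $S$ contains at least $|S|/r>12$ layers, and at least
$|S|/(3r)$ of them lie in $G_i$. Applying~\eqref{eq:peel} to each of these
gives
$\max_{c\in R_{j_1}}g(A_c)\le(3r/|S|)\sum_{c\in S\cap G_i}g(A_c)$.
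This proves~\eqref{eq:flat}.
\end{proof}

\subsection{A Poisson bound}

A Poisson variable with mean $x$ equals one with probability $xe^{-x}$. The
tangent to this function at $\gamma$ is
\[
 \ell_\gamma(x)=e^{-\gamma}\bigl(\gamma^2+(1-\gamma)x\bigr).
\]
The point of the next theorem is that its error does not grow with the number
of labels.

\begin{theorem}[Poisson bound for singletons]
\label{thm:poisson}
Let $Q$ be a product law, let $0\le\gamma\le1$, and let $G$ be a set of labels
with $\lambda_a\le\beta$ for all $a\in G$, where $\beta>0$. Then
\[
 \sum_{a\in G}Q(N_a=1)\le\sum_{a\in G}\ell_\gamma(\lambda_a)+K_0\beta,
 \qquad K_0=Cr^5\log(2r).
\]
\end{theorem}

\begin{proof}
Labels with $A_a=0$ never occur and may be discarded. We may assume that $G$
is nonempty, and we apply Lemma~\ref{lem:blocks} to it.

\medskip\noindent\emph{Step 1: an integral formula.}
Let $F_a(\theta)=\E\theta^{N_a}$ and
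$\Delta_a=F_a''-2\gamma F_a'+\gamma^2F_a$. Since
$(e^{-\gamma\theta}F_a)''=e^{-\gamma\theta}\Delta_a$, integration by parts gives
\[
 \ell_\gamma(\lambda_a)-Q(N_a=1)
 =\int_0^1(1-\gamma\theta)e^{-\gamma\theta}\Delta_a(\theta)\,d\theta.
\]
The weight in this integral lies in $[0,1]$. Writing
$\Delta_a^-=\max(-\Delta_a,0)$, it suffices to prove
\begin{equation}
 \sum_{a\in G_0}\int_0^1\Delta_a^-(\theta)\,d\theta\le Cr^4H_d\,\beta,
 \label{eq:goal}
\end{equation}
because the same argument applies with $G_0$ and $G_1$ exchanged.

\medskip\noindent\emph{Step 2: disclosing the word.}
Fix $0<\varepsilon<1/2$ and put $J=\lceil\varepsilon^{-3/2}\rceil$. Draw $w$
from $Q$. An observer is first told which positions hold labels of $G$. Those
positions are called \emph{live}. A live position $t$ has a \emph{level} $q$
and a \emph{block} $S_t\in\mathcal P_q$ known to contain $w_t$. Initially $q=0$
and $S_t=G$. Its \emph{price} is $b_t=B/|S_t|$. We call it \emph{wide} if
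$|S_t|>B$ and \emph{narrow} otherwise. There are two further operations.
\begin{itemize}
\item A \emph{refinement} of a wide position $t$ raises its level by one and
discloses the block of the new partition that contains $w_t$.
\item In a \emph{round} for the label $a$, every live position holding $a$ is
announced with probability $\varepsilon$, independently. An announced position
is no longer live.
\end{itemize}

Given the observer's history, let $\varphi_t(c)$ be the probability that a
position holding $c$ would have produced the answers recorded at $t$. The
history has probability $Z=\sum_wQ(w)\prod_t\varphi_t(w_t)$, and the
conditional law of $w$ is the corresponding reweighting of $Q$. Define a
seminorm by substituting a matrix $X$ at position $t$ in~\eqref{eq:law}:
\[
 g_t(X)=\frac1Z\sum_{(w_s)_{s\ne t}}
 \norm{M_0A_{w_1}\cdots M_{t-1}XM_t\cdots A_{w_m}M_m}
 \prod_{s\ne t}\varphi_s(w_s).
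\]
The conditional probability that $w_t=c$ is then $\varphi_t(c)g_t(A_c)$.

The observer goes through $G_0$ in a fixed order and plays $J$ rounds for each
label. Before every round, the observer repeatedly refines the leftmost wide
position that violates
\begin{equation}
 \max_{c\in S_t}g_t(A_c)\le b_t,
 \label{eq:price}
\end{equation}
until no violation remains.

No round is played for a label of $G_1$. So a live position has
$\varphi_t=1$ on $S_t\cap G_1$, and $\sum_{c\in S_t\cap G_1}g_t(A_c)\le1$. The
first term on the right of~\eqref{eq:flat} is thus at most $b_t/2$.
Consequently, whenever a position of level $q$ is refined,
\begin{equation}
 b_t<\max_{c\in S_t}g_t(A_c)\le4\cdot2^{-q}\sum_{c\in L}g_t(A_c).
 \label{eq:trigger}
\end{equation}
In particular, the refining terminates. Only finitely many refinements can
split a block, the others leave every $g_t$ unchanged,
and~\eqref{eq:trigger} then bounds the levels.

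\medskip\noindent\emph{Step 3: the total price.}
Charge a position its new price each time it receives a block, either
initially or by refinement. Let $\Gamma$ be the expected sum of all charges. We
claim that
\begin{equation}
 \Gamma\le Cr^4\beta.
 \label{eq:bill}
\end{equation}
The initial charges have expectation $(B/|G|)\sum_{a\in G}\lambda_a\le B\beta$.

Fix $t$, $q$, and $S\in\mathcal P_q$, and let $k_S$ be the number of blocks of
$\mathcal P_{q+1}$ inside $S$. Let $\mathcal H$ be the set of histories at
which position $t$, with level $q$ and block $S$, is about to be refined. At
such a history, a sub-block $S'$ has conditional probability at most
$|S'|\max_{c\in S}g_t(A_c)$ and price $B/|S'|$. By~\eqref{eq:trigger}, the
expected charge from $\mathcal H$ is at most $4B2^{-q}k_S$ times
\begin{equation}
 \sum_{\mathcal H}Z\sum_{c\in L}g_t(A_c)
 =\sum_{w:\,w_t\in L}Q(w)\sum_{\mathcal H}\prod_{s\ne t}\varphi_s(w_s).
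 \label{eq:ghost}
\end{equation}

The inner sum on the right is at most one. To see this, fix $(w_s)_{s\ne t}$
and run the observer's procedure with truthful answers at those positions. At
position $t$, answer artificially: it is live, it is never announced, and each
refinement from a level below $q$ returns the block containing $S$. Stop on
reaching $\mathcal H$ or an impossible history. Each history in $\mathcal H$ is
reached with probability $\prod_{s\ne t}\varphi_s(w_s)$, and a run reaches at
most one of them.

Hence~\eqref{eq:ghost} is at most $Q(w_t\in L)$, whose sum over $t$ is
$\sum_{c\in L}\lambda_c\le r\beta$. Summing also over $S$ and $q$ gives
\[
 \Gamma\le B\beta+4Br\beta\sum_{q\ge0}2^{-q}|\mathcal P_{q+1}|
 \le B\beta+4Br^2\beta\sum_{q\ge0}2^{-q}(q+2)^2,
\]
which proves~\eqref{eq:bill}.

\medskip\noindent\emph{Step 4: the total information.}
Each time a position $v$ is charged, apply Theorem~\ref{thm:separator} to the
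current conditional law of $w$. Draw the resulting separator $U_v$ from its law
given $w$, using fresh randomness, and keep it until the next charge at $v$.
The observer never sees it. Later answers only reweight the joint law of
$(w,U_v)$, so $U_v$ remains a separator.

For a given round, let $I_v$ be the mutual information between $U_v$ and the
set of positions announced, computed conditionally on the history before that
round. While one separator is in use, $b_v$ is constant, and the chain rule
bounds the expected sum of the $I_v$ by $H_d$. Therefore
\begin{equation}
 \E\sum_{\text{rounds}}\ \sum_{v\text{ wide}}b_vI_v\le H_d\,\Gamma.
 \label{eq:information}
\end{equation}
In a round for $a$, let $p_t$ be the conditional probability that $w_t=a$. A
live position is announced with probability $\varepsilon p_t$. This happens at
most once, and its price at that time has already been charged. Thus
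\begin{equation}
 \E\sum_{\text{rounds}}\ \sum_{t\text{ live}}b_t\,\varepsilon p_t\le\Gamma.
 \label{eq:announcements}
\end{equation}

\medskip\noindent\emph{Step 5: a single round.}
Consider the round for $a$ that follows $j$ earlier rounds for $a$, where
$0\le j<J$, and put $\theta=(1-\varepsilon)^j$. Let $\mathsf E$ be the event
that $a$ has not yet been announced. Its probability given $w$ is
$\theta^{N_a}$, so
\begin{equation}
 \theta^2\Delta_a(\theta)
 =\E\bigl[\ind_{\mathsf E}
 \bigl(N_a(N_a-1)-2\gamma\theta N_a+\gamma^2\theta^2\bigr)\bigr].
 \label{eq:delta}
\end{equation}
Condition on a history in $\mathsf E$, taken after the refinements that precede
the round. All occurrences of $a$ are at live positions. At a live position
with $a\in S_t$ we have $\varphi_t(a)=\theta$. Hence~\eqref{eq:price} gives
$p_t\le\theta b_t$ at every wide position. At narrow positions, $b_t\ge1$.

Apply Lemma~\ref{lem:pairs} to the conditional law, with $T$ the set of wide
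positions having $p_t>0$. Use $N_a(N_a-1)\ge N'(N'-1)$ and discard the square
$(\E N'-\gamma\theta)^2$. The conditional mean of the expression
in~\eqref{eq:delta} is then at least
\begin{equation}
 -2\sum_{t\in T}p_t^2-8\sum_{v\in T}p_v\iota_v
 -2\gamma\theta\sum_{t\text{ narrow}}p_t
 \ge-\theta\Bigl(2\sum_{t\text{ live}}b_tp_t+8\sum_{v\in T}b_v\iota_v\Bigr).
 \label{eq:round}
\end{equation}

It remains to compare $\iota_v$ with $I_v$. Given $w$ and $U_v$, the announced
set equals $\{s\}$ with probability
$\varepsilon(1-\varepsilon)^{N_a-1}\ind\{w_s=a\}$. This outcome therefore has
probability at least $\varepsilon(1-\varepsilon)^mp_s$. The law of $U_v$ given
this outcome differs from its law given $w_s=a$ by pointwise factors between
$(1-\varepsilon)^m$ and $(1-\varepsilon)^{-m}$. By~\eqref{eq:hellinger}
and~\eqref{eq:iota},
\[
 \varepsilon\iota_v\le I_v+O_m(\varepsilon^2),
\]
uniformly over histories. Combining this with~\eqref{eq:delta}
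and~\eqref{eq:round}, and using $b_v<1$ on $T$, we obtain
\[
 \varepsilon\theta\,\Delta_a^-(\theta)
 \le\E\Bigl[2\sum_{t\text{ live}}b_t\,\varepsilon p_t
 +8\sum_{v\text{ wide}}b_vI_v\Bigr]+O_m(\varepsilon^2).
\]

Now sum over all rounds. With $\theta_j=(1-\varepsilon)^j$, the
bounds~\eqref{eq:information} and~\eqref{eq:announcements} give
\[
 \sum_{a\in G_0}\sum_{j=0}^{J-1}(\theta_j-\theta_{j+1})\Delta_a^-(\theta_j)
 \le(2+8H_d)\Gamma+O_m(nJ\varepsilon^2).
\]
Let $\varepsilon\to0$. Then $\theta_J\to0$ and $J\varepsilon^2\to0$, and the
left side converges to the left side of~\eqref{eq:goal}. The
bound~\eqref{eq:bill} does not depend on $\varepsilon$, so~\eqref{eq:goal}
follows.
\end{proof}

\subsection{The expected number of singletons}

The average of the $\lambda_a$ is $m/n$. Labels with a larger mean have a
larger error in Theorem~\ref{thm:poisson}, but they also repeat more often. The
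two effects nearly cancel.

\begin{corollary}
\label{cor:singletons}
Let $Q$ be a product law with $1\le m\le n$ and $\lambda_a\le2$ for every $a$.
Put $\alpha=m/n$. Then
\[
 \sum_{a=1}^nQ(N_a=1)\le me^{-\alpha}+32K_0\,\alpha\log(e/\alpha).
\]
\end{corollary}

\begin{proof}
Since $\sum_a\lambda_a=m$, we have $\sum_a\ell_\alpha(\lambda_a)=me^{-\alpha}$.
We bound the excess $\sum(Q(N_a=1)-\ell_\alpha(\lambda_a))$ over several
groups of labels. For the group with $\lambda_a\le8\alpha$,
Theorem~\ref{thm:poisson} with $\gamma=\alpha$ bounds it by $8K_0\alpha$.

Group the other labels by $\beta/2<\lambda_a\le\beta$, where $\beta=2^i\alpha$
and $i\ge4$. A nonempty group $G$ has $\beta<4$, so there are at most
$\log_2(1/\alpha)$ such groups. Take $\gamma=\beta/4$. For $x\ge2\gamma$ we have
$\ell_\gamma(x)\le(1-\gamma/2)x$, and so
\[
 \sum_{a\in G}Q(N_a=1)\le(1-\beta/8)\sum_{a\in G}\lambda_a+K_0\beta.
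\]
The left side is also at most $\sum_{a\in G}\lambda_a$. Average these two
bounds with weights $16\alpha/\beta$ and $1-16\alpha/\beta$. The result is
$(1-2\alpha)\sum_{a\in G}\lambda_a+16K_0\alpha$. As
$(1-2\alpha)x\le\ell_\alpha(x)$ for $x\ge0$, the excess of $G$ is at most
$16K_0\alpha$. Finally, $1+\log_2(1/\alpha)\le2\log(e/\alpha)$.
\end{proof}

\section{The fixed-dimension bound and its sharpness}
\label{sec:main}

\subsection{Freezing one factor at a time}

\begin{theorem}[Matrix AM--GM in fixed dimension]
\label{thm:main}
There is an absolute constant $C$ such that the following holds with
$K=Cd^{10}\log(2d)$. For $1\le m\le n$, put
\[
 \Phi_{n,m}=\log\frac n{n-m+1}+\frac mn\log\frac{en}m.
\]
Every product law in dimension $d$ satisfies
$Q(\Dist)\le e^{K\Phi_{n,m}}p_{n,m}$. In particular, for all
$A_1,\ldots,A_n\in\R^{d\times d}$ and every norm,
\begin{equation}
 D_{n,m}\le e^{K\Phi_{n,m}}\,W_{n,m}
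 \le\left(\frac{en}{n-m+1}\right)^{K}W_{n,m}.
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Let $P(n,m)$ be the supremum of $Q(\Dist)$ over product laws on $[n]^m$. Then
$P(n,1)=1=p_{n,1}$. Let $m\ge2$, and take a product law with $Q(\Dist)>0$.

We first reduce to the case $\lambda_a\le2$. For $y\in(0,1]^n$, let
$Z(y)=\sum_wQ(w)\prod_ty_{w_t}$. Let $Q_y$ be the product law obtained by
replacing each $A_a$ with $y_aA_a$ and normalizing. A word in $\Dist$ uses each
label at most once, so
\[
 Z(y)\ge Z(y)\,Q_y(\Dist)\ge Q(\Dist)\prod_ay_a.
\]
Thus $Z(y)/\prod_ay_a^2$ tends to infinity as $\min_ay_a\to0$, and it attains a
minimum on $(0,1]^n$. Its logarithmic derivative with respect to $\log y_a$ is
$\E_{Q_y}N_a-2$. At a minimizer this is nonpositive, since $y_a$ can be
decreased. The minimum is at most $Z(1,\ldots,1)=1$, so there
$Z(y)\le\prod_ay_a$ and $Q_y(\Dist)\ge Q(\Dist)$. We may therefore replace $Q$
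by $Q_y$.

By Corollary~\ref{cor:singletons}, some position $t$ holds a singleton with
probability at most
\[
 e^{-m/n}+\frac{32K_0}n\log\frac{en}m.
\]
Condition on $w_t=a$ and $N_a=1$. The other positions then follow a product law
with $n-1$ labels, in which $M_{t-1}A_aM_t$ is one of the fixed matrices. Hence
\[
 P(n,m)\le\Bigl(e^{-m/n}+\frac{32K_0}n\log\frac{en}m\Bigr)P(n-1,m-1).
\]
For uniform words, the corresponding factor is
\[
 \frac{p_{n,m}}{p_{n-1,m-1}}=\Bigl(1-\frac1n\Bigr)^{m-1}
 \ge e^{-(m-1)/(n-1)}\ge e^{-m/n}\ge e^{-1}.
\]
Divide and iterate. With $j=n-m$, this gives
\[
 \log\frac{P(n,m)}{p_{n,m}}\le32eK_0\sum_{k=2}^m\frac{1+\log(1+j/k)}{j+k}.
\]
The sum of the terms $1/(j+k)$ is at most $\log(n/(j+1))$. The remaining terms
vanish if $j=0$. If $j>0$, the substitution $u=x/(j+x)$ bounds their sum by
\[
 \int_0^m\frac{\log(1+j/x)}{j+x}\,dx=\int_0^{m/n}\frac{\log(1/u)}{1-u}\,du
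 \le\int_0^{m/n}\bigl(1+\log(1/u)\bigr)\,du\le\frac{2m}n\log\frac{en}m.
\]
This proves the first assertion with $K=64eK_0$. Equation~\eqref{eq:ratio}
gives the first inequality in~\eqref{eq:main}. The second follows from
$x\log(e/x)\le1$ on $(0,1]$.
\end{proof}

Since $\Phi_{n,m}\to0$ when $m/n\to0$, we obtain an asymptotic form of the
original conjecture.

\begin{corollary}[Short products]
\label{cor:short}
If $d$ is fixed and $m=o(n)$, then $D_{n,m}\le(1+o(1))W_{n,m}$, uniformly over
all matrix families and norms.
\end{corollary}

The restriction on dimension is essential even for projections. The ratio bound
in~\cite{liu}, with overlap $1/2$, gives families with
$R_{n,m}\le p_{n,m}(1+4/(n-m+1))^{m-1}$. This tends to zero when
$m/\sqrt n\to\infty$ and $m\le n/2$.

Theorem~\ref{thm:main} also covers mean-square errors. For the operator and
Frobenius norms, $\norm X^p=\norm{X^{\otimes p}}$ for every positive integer
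$p$. So~\eqref{eq:main} holds for $p$th moments in these norms, with $d^p$ in
place of $d$.

\subsection{The power law is necessary for general matrices}

A small matrix cannot remember individual labels, but it can force several
types of label to occur equally often. Sampling without replacement favors such
balanced words. Let $E_{ij}$ denote the matrix units.

\begin{proposition}[Sharpness for general matrices]
\label{prop:sharp}
Use the operator norm, and let $d\ge2$.
\begin{enumerate}
\item For even $n$, there are $n$ matrices of size $d\times d$ with
$D_{n,m}/W_{n,m}\ge(n/(n-m+1))^{1/3}$ for all $1\le m\le n$.
\item For $n$ divisible by $d$, there are $n$ matrices of size $d\times d$ with
$D_{n,n}/W_{n,n}\sim d^{-d/2}(2\pi n)^{(d-1)/2}$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, take $n/2$ copies each of $E_{12}$ and $E_{21}$. A product
has norm one if the types alternate, and it vanishes otherwise. Thus
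\[
 \frac{D_{n,m}}{W_{n,m}}=\prod_{i=0}^{m-1}\frac{n-2\lfloor i/2\rfloor}{n-i}
 =\prod_{\substack{1\le i<m\\i\text{ odd}}}z_i,
 \qquad z_i=\frac{n-i+1}{n-i}.
\]
The product of all the $z_i$ with $1\le i<m$ is $n/(n-m+1)$. Moreover
$z_i\le z_{i-1}^2$, because $(x+1)^3\le x(x+2)^2$ for $x\ge1$. The full product
is therefore at most the cube of the product over odd $i$.

For the second part, take $n/d$ copies each of
$E_{12},E_{23},\ldots,E_{d1}$. Exactly $d$ sequences of $n$ types have a nonzero
product. Each has norm one and uses every type $n/d$ times. Hence
$D_{n,n}/W_{n,n}=d^n((n/d)!)^d/n!$, and Stirling's formula applies.
\end{proof}

For fixed $d\ge2$ and even $n$, the worst operator-norm ratio over all matrices
is thus bounded exactly when $m/n$ stays away from one. The exponent in~\eqref{eq:main}
cannot be smaller than $(d-1)/2$.

\section{Repeated passes and symmetric contractions}
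\label{sec:consequences}

Random reshuffling makes several passes, with an independent uniform
permutation in each. Its exponential rate cannot be much worse than that of
independent sampling.

\begin{corollary}[Repeated passes]
\label{cor:passes}
Let $A_1,\ldots,A_n\in\R^{d\times d}$, and let $\Pi_s$ be the product formed by
$s$ independently shuffled passes. In every norm,
\[
 \bigl(\E\norm{\Pi_s}\bigr)^{1/(sn)}\le(en)^{K/n}\,W_{n,sn}^{1/(sn)}.
\]
\end{corollary}

\begin{proof}
Replace the passes by independent samples, one pass at a time. Conditionally on
all other factors, they form the matrices $M_0$ and $M_n$ in~\eqref{eq:law}. By
Theorem~\ref{thm:main}, each replacement costs a factor of at most $(en)^K$.
\end{proof}

For least squares, the iteration matrices are usually symmetric contractions.
Examples are Kaczmarz projections and gradient steps $I-\tau a_ia_i^\top$ with
$0\le\tau\|a_i\|_2^2\le2$. In this case we can omit the end of the pass and
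remove the dependence on $n$.

\begin{corollary}[A bound free of $n$ and $m$]
\label{cor:contraction}
Use the operator norm, and let $A_1,\ldots,A_n$ be real symmetric $d\times d$
matrices with $\norm{A_i}\le1$, not all zero. For every $1\le m\le n$,
\[
 D_{n,m}\le ed\,\bigl(e\log(e/W_{n,m})\bigr)^K\,W_{n,m}.
\]
\end{corollary}

\begin{proof}
Write $W_k=W_{n,k}$. These numbers are positive and submultiplicative, so
$\rho=\lim_kW_k^{1/k}$ exists and $\rho^k\le W_k$. We first show that
$W_k\le d\rho^k$.

Let $X$ and $Y$ be independent with-replacement products of length $k$. By
symmetry, $X^\top$ has the same law as $X$, so $W_{2k}=\E\norm{X^\top Y}$. By a
fixed rule, let $x$ be the image under $X$ of a unit vector at which its norm
is attained, and define $y$ from $Y$ in the same way. Reading quotients by zero
as zero, we have
\[
 W_{2k}\ge\E|\langle x,y\rangle|
 \ge\E\frac{\langle x,y\rangle^2}{\|x\|_2\|y\|_2}
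 =\Bigl\|\E\frac{xx^\top}{\|x\|_2}\Bigr\|_{\mathrm F}^2
 \ge\frac{(\E\|x\|_2)^2}d=\frac{W_k^2}d.
\]
Iterating gives $W_{2^lk}/d\ge(W_k/d)^{2^l}$, and hence $W_k\le d\rho^k$.

If $W_m=1$, the claim follows from $D_{n,m}\le1$. Otherwise put
$T=\log(e/W_m)>1$ and $j=\lfloor m/T\rfloor<m$. Removing the last $j$ factors
cannot decrease the norm of a product of contractions. Also
$n/(n-m+j+1)\le m/(j+1)\le T$. By Theorem~\ref{thm:main},
\[
 D_{n,m}\le D_{n,m-j}\le(eT)^K\,d\rho^{m-j}\le d\,(eT)^K\,W_m^{1-1/T}.
\]
Finally, $W_m^{-1/T}=e^{(T-1)/T}\le e$.
\end{proof}

Thus, if independent sampling reduces the expected operator norm to
$\varepsilon$ within one pass, then shuffling reduces it to
$O_d(\varepsilon\log^K(e/\varepsilon))$ in the same number of steps, whatever
the size of the data set.

\section{Discussion}

Repeated indices can reverse the scalar AM--GM comparison only to the extent
that a product can recognize them. In unrestricted dimension it can do so well
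enough to approach the universal bound $p_{n,m}$. In fixed dimension, a bounded
amount of information crosses each cut. The loss is then at most a power of
$en/(n-m+1)$, which is the same kind of loss that arises from balancing
finitely many types. Positivity plays no part in this conclusion.

Two questions remain. The first is the best exponent for general matrices,
which lies between $(d-1)/2$ and $O(d^{10}\log(2d))$. We have not tried to
optimize the upper bound. The second is whether positive semidefinite matrices
satisfy $D_{n,n}\le C_dW_{n,n}$ with a constant depending only on $d$. The
examples in Proposition~\ref{prop:sharp} are nilpotent, so they do not rule this
out. Theorem~\ref{thm:main} proves such a bound for any fixed fraction of a
pass, and Corollary~\ref{cor:contraction} comes within a polylogarithmic factor
of it for contractions. We do not prove it for the full pass.

\end{document}
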